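\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The Price of Geometric Fidelity:\\
Controlling the Number of Convexity Change Points in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression at $N$ equally spaced points with Gaussian noise of
known variance. An estimate is faithful at level $\alpha$ if, for every
regression function, the probability that it has more change points of
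$\ell$-convexity than the function is at most $\alpha$. For each fixed
$\ell\ge1$, we convert an arbitrary independent pilot estimate into a
randomized faithful estimate. Its mean square error is at most
$2-\alpha+\eps$ times that of the pilot, plus
$O(\sqrt{K+1}\,\log N/N)$, where $K$ is the unknown number of change points.
The constant $2-\alpha$ is the best possible, and the additive term is
optimal up to the logarithm. As a consequence, one faithful estimate attains
the minimax rate, with no logarithmic factor, on all balls of all Sobolev
spaces $W_{m,p}$ with integer $m\ge1$ and $p>1$. We do not give an efficient
algorithm.
\end{abstract}

\section{Introduction}\label{I}

Readers of a fitted curve count its peaks and its bends. Estimates tuned for
mean square error tend to show too many, and the usual remedy, more
smoothing, gives up accuracy. Riedel \cite{R1,R2} set the goal of geometric
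fidelity: an estimate should reproduce the convexity change points of the
unknown function. We determine how much accuracy must be given up to
guarantee that their number is not overstated.

The data are
\begin{equation}\label{model}
y_i=f_i+\sigma\xi_i,\qquad f_i=f(i/N),\qquad i=1,\ldots,N,
\end{equation}
where the $\xi_i$ are independent standard normal variables and $\sigma$ is
known. We identify a function with its vector of values and use the Euclidean
norm, so the mean square error is $N^{-1}\E\|\hat f-f\|^2$. Fix
$1\le\ell<N$, and let $Dg=(\Delta^\ell g_z)_{1\le z\le N-\ell}$ be the vector
of $\ell$th forward differences. Let $S(\cdot)$ count sign changes after
zeros are deleted. The number of change points of $\ell$-convexity is
\[
K(g)=S(Dg),\qquad\text{and we put}\qquad V_k=\{g\in\RR^N: K(g)\le k\}.
\]
Thus $K$ counts turning points for $\ell=1$ and inflection points for
$\ell=2$. For a sampled $C^\ell$ function, $K(f)$ is at most the number of
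sign changes of $f^{(\ell)}$, by the total positivity of B-splines
\cite{Ka}. We call a possibly randomized estimate {\em faithful at level
$\alpha$} if
\[
\Prob_f\{K(\hat f)>K(f)\}\le\alpha\qquad\text{for every } f\in\RR^N .
\]
The requirement is one-sided because arbitrarily small wiggles cannot be
detected; see Donoho \cite{Do}.

If the change points are prescribed correctly, the constraint set is a convex
cone, and projecting onto it can only reduce the error \cite{Ut}. The set
$V_k$ is a closed union of such cones. Riedel \cite{R2} points out that this
property is then lost, and in addition $k$ is unknown. Our main result,
Theorem \ref{main}, supplies a replacement. From any pilot estimate $a$ which
is independent of $y$, we construct a faithful estimate with
\begin{equation}\label{intro}
\E\|\hat f-f\|^2\le(2-\alpha+\eps)\,\E\|a-f\|^2
+C\min_k\Big\{\dist^2(f,V_k)+\sigma^2\sqrt{k+1}\,\log\frac{eN}{k+1}\Big\}
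\end{equation}
for all $f$ and $N$, where $C$ depends only on $\ell$, $\alpha$ and $\eps$.
Theorem \ref{lower} shows that $2-\alpha$ cannot be reduced, and that
$\sqrt{k+1}$ is the correct order up to the logarithm. Independence can be
arranged from a single sample, at an arbitrarily small increase in the noise
seen by the pilot. On Sobolev balls the last term of (\ref{intro}) is
negligible compared with the minimax risk. Fidelity therefore costs nothing
in the adaptive rate of convergence.

Mammen \cite{Ma} obtained optimal rates when the number of change points is
known. Riedel's two-stage estimate \cite{R3} has the correct number
asymptotically for a fixed smooth function with simple change points.
Guarantees for all functions and all sample sizes come from multiscale
methods \cite{DK,DS}. The closest work is that of Davies, Kovac and Meise
\cite{DKM}, who minimize the number of extremes or inflection points over a
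universal confidence region. Their estimates are faithful, and their
convergence rates are powers of $(\log N)/N$. The analogous estimates which
control the number of jumps are rate optimal up to a logarithm, for
smoothness at most one \cite{FMS,LGM}. One might instead take the simplest
function in a Euclidean confidence ball. However, a ball valid for every $f$
has squared radius of order at least $\sigma^2\sqrt N$ \cite{Li,Ba}. This
exceeds the optimal squared error, of order $N^{1/(2m+1)}$, for every
smoothness $m\ge1$. We know of no earlier faithful estimate with the exact
rate for all $m$, and of no earlier form of (\ref{intro}).

We avoid the $\sqrt N$ barrier by showing that few directions matter. If $b$
has $M$ change points, its distances from all the sets $V_k$ can be read off,
within a factor $1+\eps$, in one subspace of dimension $O((M+1)\log N)$.

Section \ref{PRE} contains preliminaries, and Section \ref{REP} proves this
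finite dimensional representation. In Section \ref{DUAL}, duality gives
randomized substitutes for the projection onto $V_k$. Section \ref{SEL}
selects the number of change points and proves (\ref{intro}). Section
\ref{LOW} gives the lower bounds.

\section{Preliminaries on Differences and Meshes}\label{PRE}

From now on, $C$ denotes constants depending only on $\ell$, and $C_\eps$
constants depending only on $\ell$ and $\eps$. Intervals are intervals of
integers, $|B|$ is the number of points of $B$, and $\|\cdot\|_B$ is the norm
restricted to $B$. An index $z$ is {\em inner} to $B$ if
$[z,z+\ell]\subset B$. For $0\le k<N$, put
\[
d_k=(k+1)\log\frac{eN}{k+1},\qquad \gamma_k=\sqrt{k+1}\,\log\frac{eN}{k+1}.
\]
Since $t\log(eN/t)$ increases on $[1,N]$,
\begin{equation}\label{mono}
t\log(eN/t)\le c\,d_k\qquad\text{if } c\ge1 \text{ and }
1\le t\le\min\{N,c(k+1)\}.
\end{equation}

We use two standard consequences of Lagrange interpolation. If $q$ is a
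polynomial of degree at most $3\ell$ and $|B|=L>3\ell$, then
\begin{equation}\label{poly}
\max_B|q|\le CL^{-1/2}\|q\|_B,\qquad
|\Delta^rq(x)|\le CL^{-r}\max_B|q|\quad(r\ge0).
\end{equation}
The second bound holds when $\dist(x,B)/L$ is bounded in terms of $\ell$. The
first also holds, trivially, for $L\le3\ell$.

Let $T_zw$ be the polynomial of degree less than $\ell$ which interpolates
$w$ on $[z,z+\ell-1]$. Then $w_x=T_xw(x)$, and comparing values on
$[z+1,z+\ell]$ gives
\begin{equation}\label{taylor}
T_{z+1}w-T_zw=(Dw)_z\,\phi_z,\qquad \phi_z(x)=\binom{x-z-1}{\ell-1}.
\end{equation}
Here $\phi_z(x)$ is a polynomial of degree $\ell-1$ in each variable, and it
is nonnegative for integers $x>z$. Let $\Pi_Bw$ be the least squares fit to
$w$ on $B$ by a polynomial of degree at most $2\ell-2$. The first lemma is a
discrete form of the averaged Taylor polynomial of \cite{DuS}.

\begin{lemma}\label{avg}
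Let $|B|=L>3\ell$. There is a probability vector $\omega^B$ on
$\{z:[z,z+\ell-1]\subset B\}$ such that $T_Bw=\sum_z\omega^B_zT_zw$ satisfies
$\max_B|T_Bw|\le CL^{-1/2}\|\Pi_Bw\|_B$ for every $w$.
\end{lemma}

\begin{proof}
Take $B=[1,L]$ and $\omega^B_z$ proportional to
$\prod_{r=0}^{\ell-2}(z+r)(L-r-z)$. This polynomial vanishes on $[2-\ell,0]$
and on $[L-\ell+2,L]$, and $\omega^B_z\le C/L$. Fix $x\in B$. By Newton's
formula, $T_Bw(x)=\sum_{r<\ell}\sum_zh_r(z)\Delta^rw_z$, where
$h_r(z)=\omega^B_z\binom{x-z}{r}$. Because of the zeros of $\omega^B$,
summation by parts has no boundary terms, and the inner sum equals
$(-1)^r\sum_{i\in B}w_i\,\Delta^rh_r(i-r)$. The polynomial $\Delta^rh_r$ has
degree at most $2\ell-2$, and is bounded by $C/L$ by (\ref{poly}). We may
therefore replace $w$ by $\Pi_Bw$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{few}
Let $c$ be supported in an interval $J$ with $|J|=L>3\ell$, and let
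$p=\sum_zc_z\phi_z$. If $S(c)<\ell$, then
$|\sum_{z<x}c_z\phi_z(x)|\le C\max_J|p|$ for all $x\in J$.
\end{lemma}

\begin{proof}
Fix $x\in J$. A polynomial $q$ of degree less than $\ell$ can be written as
$q(z)=\sum_{r<\ell}q_r\binom{x-z-1}{r}$ with $|q_r|\le CL^{-r}\max_J|q|$.
Hence
\begin{equation}\label{mom}
\Big|\sum_zc_zq(z)\Big|=\Big|\sum_rq_r\Delta^{\ell-1-r}p(x)\Big|
\le CL^{1-\ell}\max_J|q|\,\max_J|p| .
\end{equation}
Let $n=S(c)$, and let $z_1<\cdots<z_n$ be the indices at which $c$ takes a
new sign. With $\varpi(z)=\prod_i(z-z_i)$, the products $c_z\varpi(z)$ are
all of one sign.

Put $\psi(z)=\phi_z(x)1_{\{z<x\}}$. Then $|\Delta^r\psi|\le L^{\ell-1-r}$ on
$J$ for $r<\ell$. A divided difference of order $r$ at distinct integers is a
convex combination of the intervening values of $\Delta^r\psi/r!$. Let $q$ be
the interpolant of $\psi$ at the $z_i$, with $q=0$ if $n=0$. Newton's formula
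gives $|q|\le CL^{\ell-1}$ and $|\psi-q|\le L^{\ell-1-n}|\varpi|$ on $J$.
Thus
\[
\Big|\sum c_z\psi(z)\Big|\le\Big|\sum c_zq(z)\Big|
+L^{\ell-1-n}\Big|\sum c_z\varpi(z)\Big| .
\]
Apply (\ref{mom}) to both terms, using $\max_J|\varpi|\le L^n$.
\end{proof}

Let $Z\subset[1,N]$ contain $1$ and $N$. The maximal intervals of its
complement are called {\em gaps}. We say that $Z$ is {\em adapted} to $b$ if,
on each gap, either $Db\ge0$ or $Db\le0$. Every $b$ has an adapted set with at
most $K(b)+2$ points.

We grade a mesh towards $Z$ in the manner of Whitney. For $j\ge0$, let $\M_j$
be the partition of $[1,N]$ into the maximal dyadic intervals
$Q=(i2^r,(i+1)2^r]$ which satisfy $|Q|=1$ or $2^j|Q|\le\dist(Q,Z)$. Its
members are called {\em cells}. The union of a cell $Q$ and its neighbors is
denoted by $Q^*$.

\begin{lemma}\label{mesh}
The lengths of neighboring cells differ by a factor of at most $4$. Each cell
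$B\in\M_{j+s}$ lies in a cell $Q\in\M_j$, and
$|B|\le\max\{1,2^{2-s}|Q|\}$. The number of cells is
$\#\M_j\le C2^j|Z|\log(eN/|Z|)$.
\end{lemma}

\begin{proof}
The meshes are nested by definition. By maximality, the dyadic parent of
$Q\in\M_j$ is at distance less than $2^{j+1}|Q|$ from $Z$. (A parent which
leaves $[1,N]$ contains $N$.) Hence
\begin{equation}\label{size}
2^{-j-2}\dist(x,Z)<|Q|\le\max\{1,2^{-j}\dist(x,Z)\}\qquad(x\in Q).
\end{equation}
This gives the first two claims. It also gives
$\#\M_j\le|Z|+2^{j+2}\sum_{x\notin Z}1/\dist(x,Z)$. At most $2|Z|$ points are
at any given distance from $Z$, and the last claim follows.
\end{proof}

Let $F_j$ be the space of vectors which are polynomials of degree at most
$2\ell-2$ on each cell of $\M_j$. These spaces increase with $j$. We write
$P_j$ for the orthogonal projection onto $F_j$, and $P_F$ for the projection
onto a general subspace $F$.

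\section{Piecewise Convex Constraints: Representation}\label{REP}

Suppose that adding $w$ to $b$ removes some change points. The perturbation
$w$ may be very rough. We show that as many change points can be removed by a
perturbation which is controlled by a coarse projection of $w$.

Let $R$ be the least power of two with $R\ge2\ell+2$. Put $L_0=8R\ell$, and
let $s$ be the least integer with $2^s\ge16L_0$. A cell is {\em long} if it
has at least $L_0$ points, and {\em short} otherwise. Step 2 below is a
version of the reduction to elementary vectors \cite{Ro}, modified so that it
creates no sign changes.

\begin{lemma}\label{surgery}
Let $Z$ be adapted to $b$, let $j\ge0$, and put $v=P_{j+s}w$ for a given
$w\in\RR^N$. There is a $w'$ with $K(b+w')\le K(b+w)$ such that $w'=v$ on
the short cells of $\M_j$, and
\begin{equation}\label{local}
\|w'-p\|_Q\le C\|v-p\|_{Q^*}
\end{equation}
for every long cell $Q\in\M_j$ and every constant $p$.
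\end{lemma}

\begin{proof}
By Lemma \ref{mesh}, $v=w$ on every cell of length at most $4L_0$. We leave
$w$ unchanged on short cells. Let $Q_1,\ldots,Q_n$ be a maximal run of long
cells. We change $w$ only inside this run, so the runs can be treated one
after another. The vector $v$ is kept fixed throughout.

The run lies in one gap, and by symmetry we assume $\mu=Db\ge0$ on it. Its
end cells have short neighbors, so they have length at most $4L_0$. If $n=1$,
there is nothing to do. Write $\nu=D(b+w)$.

{\em Step 1.} We find probability vectors $\omega^k$ on
$\{z:[z,z+\ell-1]\subset Q_k\}$ with the following properties, possibly after
changing $w$ without increasing $S(\nu)$:
\begin{itemize}
\item[(a)] $\nu_z\ge0$ whenever $\min\supp\omega^k\le z<\max\supp\omega^k$;
\item[(b)] the polynomial $A_k=\sum_z\omega^k_zT_zw$ satisfies
$\max_{Q_k}|A_k-p|\le C|Q_k|^{-1/2}\|v-p\|_{Q_k}$ for every constant $p$.
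\end{itemize}
For $k=1$ and $k=n$, take the point mass at $\min Q_k$. Then (a) is vacuous,
and (b) holds because these cells have bounded length and $v=w$ on them.

For $1<k<n$, divide $Q_k$ into $R$ equal blocks. Each half of a block has more
than $3\ell$ points and is a union of cells of $\M_{j+s}$. If $B$ is a half
block, a block, or $Q_k$ itself, then $\|\Pi_B(w-p)\|_B\le\|v-p\|_B$. By
Lemma \ref{avg} and (\ref{poly}), $T_Bw$ then satisfies the bound in (b).
There are three cases.

(i) Suppose $\nu\ge0$ at the inner indices of some block $G$. Take
$\omega^k=\omega^G$.

(ii) Suppose $\nu\le0$ at the inner indices of some block $G$. Then
$Dw=\nu-\mu\le0$ at these indices. Let $B$ and $B'$ be the left and right
halves of $G$, and take the point mass at $z_0=\min B'$. By (\ref{taylor}),
\[
T_{B'}w(x)\le T_{z_0}w(x)\le T_Bw(x)\qquad(x>\max G).
\]
This bounds $A_k-p$ at the $|G|$ points following $G$, and (\ref{poly})
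gives (b).

(iii) Otherwise $\nu$ changes sign within every block. Replace $w$ on $Q_k$
by the polynomial $T_{Q_k}w$, and take the point mass at $\min Q_k$. This
alters $\nu$ only on the window $[\min Q_k-\ell,\max Q_k]$, which had at
least $R\ge2\ell+2$ sign changes. Now $\nu=\mu\ge0$ on the window, except at
$\ell$ indices at each end, so it has at most $2\ell$ sign changes. At most
two are gained at its edges. Hence $S(\nu)$ does not increase.

A replacement on one cell does not affect (a) or (b) for any other cell.

{\em Step 2.} Let $\rho=Dw$ for the current $w$, and let
$I=[\min Q_1,\min Q_n)$. For $1\le k<n$, define
\[
\eta^k_z=\sum_{z'>z}\omega^{k+1}_{z'}-\sum_{z'>z}\omega^k_{z'} .
\]
The $\eta^k$ are nonnegative and sum to the indicator of $I$. The support of
$\eta^k$ is an interval in $Q_k\cup Q_{k+1}$. By (a), $\nu_z\ge0$ whenever
$0<\eta^k_z<1$. By (\ref{taylor}),
$\sum_z\eta^k_z\rho_z\phi_z=A_{k+1}-A_k$.

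For a family of vectors $c^1,\ldots,c^{n-1}$, let $\nu'=\mu+\sum_kc^k$ on $I$
and $\nu'=\nu$ elsewhere. Consider the families for which
\[
c^k_z\text{ lies between } 0 \text{ and } \eta^k_z\rho_z,\qquad
\sum_zc^k_z\phi_z=A_{k+1}-A_k,\qquad S(\nu')\le S(\nu).
\]
They form a compact set, which contains $c^k=\eta^k\rho$. Choose a member
which minimizes $\sum_{k,z}|c^k_z|$. We claim that $S(c^k)<\ell$ for every
$k$.

Two observations are needed. First, if $c^k_z>0$, then $\rho_z>0$ and hence
$\nu'_z>0$. Second, if $\nu'_z<0$ and $\eta^k_z>0$, then $c^k_z<0$. Indeed,
$\nu'_z$ lies between $\mu_z\ge0$ and $\nu_z$, so $\nu_z<0$. Therefore
$\eta^k_z=1$ and $c^k_z=\nu'_z-\mu_z<0$.

Suppose that $c^k$ alternates strictly in sign at $z_0<\cdots<z_\ell$. Call
$z$ {\em safe} if $\nu'_z\ne0$, or if the nearest nonzero entry of $\nu'$ on
one side of $z$ is positive. If $z_i$ is not safe, then $c^k_{z_i}<0$ by the
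first observation, and $\nu'$ is positive at a neighbor $z_{i\pm1}$. The
nearest nonzero entry of $\nu'$ in that direction is negative, so it lies
strictly between $z_i$ and this neighbor. By the second observation, $c^k$ is
negative there, and we move $z_i$ to that point. We may thus assume that all
$z_i$ are safe.

Let $\theta$ be the vector of coefficients of the divided difference at
$z_0,\ldots,z_\ell$. They alternate in sign, and we orient $\theta$ to agree
with $c^k$. Since $\theta$ annihilates polynomials of degree less than
$\ell$, we have $\sum_z\theta_z\phi_z=0$. Replace $c^k$ by $c^k-t\theta$ for
a small $t>0$. The nonzero entries of $\nu'$ keep their signs. The zero
entries which change are safe and become positive, so $S(\nu')$ is unchanged.
The new family is feasible and has a smaller sum. This contradiction proves
the claim.

{\em Step 3.} Define $w'$ by $T_1w'=T_1w$ and $Dw'=\nu'-\mu$. Then
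$K(b+w')\le S(\nu)$. Both $\sum_{z\in I}(Dw')_z\phi_z$ and
$\sum_{z\in I}\rho_z\phi_z$ equal $A_n-A_1$, so $w'=w$ outside $I$ by
(\ref{taylor}). In particular, (\ref{local}) holds on $Q_n$. For $x\in Q_k$
with $k<n$, telescoping gives
\[
w'_x=A_{k-1}(x)+\sum_{z<x}(c^{k-1}_z+c^k_z)\phi_z(x),
\]
where $A_0=A_1$ and $c^0=0$. Lemma \ref{few} bounds the sum by
$C\max_{Q_k^*}(|A_k-A_{k-1}|+|A_{k+1}-A_k|)$. Neighboring cells have
comparable lengths, so (b) and (\ref{poly}) give
$|w'_x-p|\le C|Q_k|^{-1/2}\|v-p\|_{Q_k^*}$. This is (\ref{local}).
\end{proof}

Averaging over several mesh sizes removes the constant in (\ref{local}).

\begin{thm}[Representation]\label{rep}
Let $K(b)=M$ and $\eps>0$. There are subspaces $G_1,\ldots,G_n\subset F$ of
$\RR^N$, with $\dim F\le C_\eps d_M$, which have the following property. For
every $w$ there are $w^1,\ldots,w^n$ such that $K(b+w^r)\le K(b+w)$ and
\[
\frac1n\sum_{r=1}^n\|w^r-P_{G_r}w\|^2\le\eps^2\|P_Fw\|^2 .
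\]
\end{thm}

\begin{proof}
Take $Z$ adapted to $b$ with $|Z|\le M+2$. Let $i\ge0$, $h>s$ and $j=i+h-s$.
Put $u=P_iw$ and $v=P_{i+h}w$, and take $w'$ from Lemma \ref{surgery}. On a
long cell $Q\in\M_j$,
\[
\|w'-u\|_Q\le C\|v-u\|_{Q^*}+C\min_p\|u-p\|_{Q^*}.
\]
Let $H\in\M_i$ contain $Q$. Then $Q^*\subset H^*$ and $|Q^*|\le C2^{-h}|H|$.
Write ${\rm TV}(u;B)$ for the total variation of $u$ on $B$. Since $u$ has a
bounded number of monotone pieces on $H^*$, (\ref{poly}) gives
${\rm TV}(u;H^*)\le C|H|^{-1/2}\|u\|_{H^*}$. Summing over the long cells
$Q\subset H$,
\[
\sum_Q\min_p\|u-p\|_{Q^*}^2\le\sum_Q|Q^*|\,{\rm TV}(u;Q^*)^2
\le C2^{-h}|H|\,{\rm TV}(u;H^*)^2\le C2^{-h}\|u\|^2_{H^*}.
\]
Now sum over $H$, and use $w'=v$ on short cells:
\begin{equation}\label{step}
\|w'-P_iw\|^2\le C\|(P_{i+h}-P_i)w\|^2+C2^{-h}\|P_iw\|^2 .
\end{equation}
Take $G_r=F_{(r-1)h}$ and $F=F_{nh}$, and let $w^r$ be the vector $w'$ for
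$i=(r-1)h$. The increments in (\ref{step}) are orthogonal, so the average
over $r$ is at most $C(n^{-1}+2^{-h})\|P_Fw\|^2$. Choose $n$ and $h$ large in
terms of $\eps$. The dimension bound follows from Lemma \ref{mesh} and
(\ref{mono}).
\end{proof}

At least one $w^r$ has norm at most $(1+\eps)\|P_Fw\|$. Hence:

\begin{cor}\label{distcor}
For every $k$ and every $g\in V_k$,
$\dist(b,V_k)\le(1+\eps)\|P_F(g-b)\|$.
\end{cor}

\section{Randomized Projections and Duality}\label{DUAL}

Projection onto a nonconvex set which contains $f$ can quadruple the squared
error. A draw from a posterior distribution only doubles the Bayes risk, a
fact used by Blau and Michaeli \cite{BlM} in image restoration. We have no
prior, but duality supplies a distribution which works for all $f$ in the set
at once. We need the following form of the minimax theorem \cite{Fan}.

\begin{lemma}\label{minimax}
Let $X\subset\RR^N$ be closed and let $Y$ be a nonempty set. For each
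$w\in Y$, let $H(\cdot,w)$ be continuous and tend to $+\infty$ at infinity.
Suppose that for each finitely supported probability $\tau$ on $Y$, some
$x\in X$ has $\int H(x,w)\,d\tau(w)\le0$. Then some probability $\pi$ on $X$
has $\int H(x,w)\,d\pi(x)\le0$ for all $w\in Y$.
\end{lemma}

\begin{proof}
Let $Y_0\subset Y$ be finite and let $\delta>0$. The convex hull of the
vectors $(H(x,w))_{w\in Y_0}$, $x\in X$, meets $(-\infty,\delta)^{Y_0}$.
Otherwise a separating hyperplane would give a $\tau$ which violates the
hypothesis. Hence the sets $\{\pi:\int H(\cdot,w)\,d\pi\le\delta\}$, indexed
by $w$ and $\delta$, have the finite intersection property. They are weakly
closed and tight, hence compact, so they have a common point.
\end{proof}

The next theorem attaches to each $V_k$ a random element and a single
quadratic inequality. The inequality holds throughout $V_k$. We shall see
that wherever it holds, even outside $V_k$, the random element has at most
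about twice the squared error of $b$.

\begin{thm}[Duality]\label{dual}
Let $K(b)=M$ and $0<\eps<1$, and let $P=P_F$ with $F$ as in Theorem
\ref{rep}. For each $k$ there is a random vector $W_k$, with $b+W_k\in V_k$,
whose moments
\[
u_k=\E\,PW_k,\qquad s_k=\E\big[\|W_k\|^2+\eps^{-1}\|W_k-PW_k\|^2\big]
\]
satisfy
\begin{equation}\label{cert}
s_k-2\langle u_k,w\rangle\le(1+6\eps)\|Pw\|^2
\qquad\text{whenever } b+w\in V_k .
\end{equation}
For $k\ge M$ we may take $W_k=0$.
\end{thm}

\begin{proof}
Apply Lemma \ref{minimax} with $X=Y=V_k-b$ and
\[
H(x,w)=\|x\|^2+\eps^{-1}\|x-Px\|^2-2\langle x,Pw\rangle-(1+6\eps)\|Pw\|^2 .
\]
Given $\tau$, let $\bar w$ be its mean and let $t^2=\int\|Pw\|^2d\tau$. Draw
$w$ from $\tau$ and, independently, $r$ uniformly from $\{1,\ldots,n\}$. Let
$x=w^r\in X$. By Theorem \ref{rep}, $x=P_{G_r}w+e$ with
$\E\|e\|^2\le\eps^2t^2$. Therefore $\E\|x\|^2\le(1+\eps)^2t^2$ and
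$\E\|x-Px\|^2\le\eps^2t^2$. Also
\[
\E\langle x,P\bar w\rangle=\E\|P_{G_r}\bar w\|^2+\E\langle e,P\bar w\rangle
\ge-\eps t^2 .
\]
It follows that $\E\int H(x,\cdot)\,d\tau\le(\eps^2-\eps)t^2\le0$. Some value
of $x$ thus satisfies the hypothesis of the lemma.
\end{proof}

The dimension of $F$ grows with $K(b)$, and a pilot may have far too many
change points. We therefore simplify the pilot first. This costs only a
factor $1+\eps$ if we allow somewhat more than $k$ change points. The proof
uses Maurey's device of averaging independent draws \cite{Pi}.

\begin{thm}\label{simplify}
For every $a\in\RR^N$, $0\le k<N$ and $\eps>0$, there is a random vector $b$
with $K(b)\le C_\eps d_k$ such that
$\E\|b-g\|^2\le(1+\eps)\|a-g\|^2$ for all $g\in V_k$.
\end{thm}

\begin{proof}
Let $g^1,\ldots,g^r\in V_k$ have mean $\bar g$. Let $Z$ be a union of sets
adapted to them, with $|Z|\le r(k+2)$, and let $j\ge4$. We first construct a
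vector $b$ with
\begin{equation}\label{mean}
K(b)\le C2^jr\,d_k,\qquad
\|b-\bar g\|^2\le C2^{-j}\sum_{i,i'}\|g^i-g^{i'}\|^2 .
\end{equation}
Call a gap {\em mixed} if $D\bar g$ takes both signs on it. On each cell
$Q\in\M_j$ which lies in a mixed gap and has $|Q|>\ell$, put
$b=T_{\min Q}\bar g$. Elsewhere put $b=\bar g$. On every cell, $Db$ is of one
sign at the inner indices, and there are at most $\ell$ other indices. Thus
$K(b)\le(\ell+1)\#\M_j$, which gives the first bound.

On an altered cell, (\ref{taylor}) gives
$\|b-\bar g\|_Q^2\le|Q|^{2\ell-1}(\sum_Q|D\bar g|)^2$. Let $H\in\M_2$ contain
$Q$, so that $\ell<|Q|\le2^{4-j}|H|$. The set $H'$ of points within distance
$2|H|$ of $H$ lies in the gap. By (\ref{size}), the sets $H'$ have bounded
overlap.

Since the gap is mixed, each $i$ has a partner $i'$ such that $Dg^i$ and
$Dg^{i'}$ have opposite weak signs on it. For $v=g^i-g^{i'}$, the vector $Dv$
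is of one sign on the gap, and $|Dg^i|\le|Dv|$ there. Let $\chi\ge0$ equal $1$
on $H$, vanish at distance more than $|H|$ from $H$, and satisfy
$|\Delta^\ell\chi|\le C|H|^{-\ell}$. Summation by parts gives
\[
\sum_H|Dg^i|\le\Big|\sum_z\chi_z(Dv)_z\Big|\le C|H|^{1/2-\ell}\|v\|_{H'} .
\]
Hence $\|b-\bar g\|_H^2\le C2^{-j}\sum_{i,i'}\|g^i-g^{i'}\|^2_{H'}$. Summing
over $H$ proves (\ref{mean}).

Let $\tau$ be a finitely supported probability on $V_k$, and let $t^2$ be its
total variance. Then $t^2\le\int\|a-g\|^2d\tau$. Draw $g,g^1,\ldots,g^r$
independently from $\tau$. We have $\E\|\bar g-g\|^2=(1+1/r)t^2$, and
(\ref{mean}) gives $\E\|b-\bar g\|^2\le Cr^22^{-j}t^2$. Choosing first $r$
and then $j$ in terms of $\eps$, we get $\E\|b-g\|^2\le(1+\eps)t^2$. Lemma
\ref{minimax} now applies with $X=\{x:K(x)\le C_\eps d_k\}$, $Y=V_k$, and the
function $\|x-g\|^2-(1+\eps)\|a-g\|^2$.
\end{proof}

\section{Model Selection}\label{SEL}

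Let $0<\alpha<1$ and put $\lambda=\log(e/\alpha)$. We select the smallest $k$
for which the data are compatible with (\ref{cert}). The quadratic term is
estimated by a chi-square statistic, as in the construction of confidence
balls \cite{Ba,RV}, but only in the subspace $F$.

\begin{thm}\label{fixed}
Let $b$ be a fixed vector with $K(b)=M$, and let $0<\eps<1$. There is a
randomized estimate, faithful at level $\alpha$, such that for every $f$
\[
\E\|\hat f-f\|^2\le(2+\eps)\|b-f\|^2
+C_\eps\sigma^2\big(\sqrt{d_M\lambda}+\lambda\big).
\]
\end{thm}

\begin{proof}
It suffices to obtain the factor $2+O(\eps)$ for $\eps\le1/8$. We use the
notation of Theorem \ref{dual}. Put $n=\dim F$, $x=\log(3/\alpha)$, and
\[
X=P(y-b),\quad U=(\|X\|^2-n\sigma^2)_+,\quad
\kappa=\frac{1+6\eps}{1-\eps}\le2,\quad
\Lambda=\sigma^2\Big(4\sqrt{nx}+\frac{6x}{\eps}\Big).
\]
Let $\hat K$ be the least $k$ such that
\begin{equation}\label{test}
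(1-\eps)s_k\le2\langle u_k,X\rangle+\kappa U+\Lambda .
\end{equation}
This holds for $k=M$. Set $\hat f=b+W_{\hat K}$, with the $W_k$ drawn
independently of $y$. Write $w=f-b$ and $\theta=Pw$, and note that
$\|u_k\|^2\le s_k$.

To prove fidelity, let $k=K(f)$. With probability at least
$1-3e^{-x}=1-\alpha$,
\[
\|P\xi\|^2\ge n-2\sqrt{nx},\qquad
\langle\theta,\xi\rangle\ge-\sqrt{2x}\,\|\theta\|,\qquad
\langle u_k,\xi\rangle\ge-\sqrt{2x}\,\|u_k\| .
\]
The first bound is from \cite[Lemma 1]{LM}, and the others are normal tail
bounds. On this event,
\begin{align*}
U&\ge(1-\eps)\|\theta\|^2-2\sigma^2x/\eps-2\sigma^2\sqrt{nx},\\
2\langle u_k,X\rangle&\ge2\langle u_k,\theta\rangle-\eps s_k-2\sigma^2x/\eps .
\end{align*}
Together with (\ref{cert}), these imply (\ref{test}). Hence
$K(\hat f)\le\hat K\le K(f)$.

For the risk, write $s=s_{\hat K}$, $u=u_{\hat K}$ and $W=W_{\hat K}$. Since
$-2\langle W-PW,w\rangle\le\eps^{-1}\|W-PW\|^2+\eps\|w\|^2$,
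\begin{equation}\label{cond}
\E\big[\|\hat f-f\|^2\,\big|\,y\big]
\le s-2\langle u,\theta\rangle+(1+\eps)\|w\|^2 .
\end{equation}
Let $G=\max_{k\le M}|\langle u_k,\xi\rangle|/\|u_k\|$, with $0/0=0$, and let
$T=\kappa U+\Lambda+\sigma^2G^2/\eps$. By (\ref{test}),
$(1-2\eps)s\le2\langle u,\theta\rangle+T$. As
$2\langle u,\theta\rangle\le s/2+2\|\theta\|^2$, this gives
$s\le8\|\theta\|^2+4T$. Therefore
\[
s-2\langle u,\theta\rangle\le T+2\eps s\le(1+8\eps)T+16\eps\|\theta\|^2 .
\]
Finally, $\E G^2\le C\log(M+2)\le C\sqrt{d_M}$, and
\[
\E U\le\|\theta\|^2+2\sigma\|\theta\|+\sigma^2\sqrt{2n}
\le(1+\eps)\|\theta\|^2+\sigma^2\big(\eps^{-1}+\sqrt{2n}\big).
\]
Insert these bounds in (\ref{cond}), using $\|\theta\|\le\|w\|$ and
$n\le C_\eps d_M$.
\end{proof}

A simpler rule optimizes the change point locations by least squares, in the
spirit of \cite[Section 7]{R1}. Choose the least $k$ with
$\dist^2(b,V_k)\le\kappa U+\Lambda$, and report a nearest point of $V_k$ to
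$b$. This estimate is faithful by Corollary \ref{distcor} and the lower bound
on $U$ above. Its loss is at most $2\|b-f\|^2+2(\kappa U+\Lambda)$, so it
satisfies Theorem \ref{fixed} with $4$ in place of $2$.

We now prove the main result.

\begin{thm}[Price of fidelity]\label{main}
In the model (\ref{model}), let $0<\alpha,\eps<1$. There is a randomized rule
$\hat f=\hat f(a,y)$ with the following properties. For every pilot estimate
$a$ which is independent of $y$, the estimate $\hat f$ is faithful at level
$\alpha$, and for every $f\in\RR^N$,
\[
\E\|\hat f-f\|^2\le(2-\alpha+\eps)\,\E\|a-f\|^2
+C_\eps\min_{0\le k<N}\Big\{\dist^2(f,V_k)
+\sigma^2\big(\gamma_k\sqrt\lambda+\lambda\big)\Big\}.
\]
\end{thm}

\begin{proof}
We condition on $a$. It again suffices to obtain $O(\eps)$ in place of
$\eps$, for small $\eps$. With an auxiliary standard normal vector $\zeta$,
form $y'=y+\sigma\zeta$ and $y''=y-\sigma\zeta$. These are independent
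samples from (\ref{model}) with noise level $\sigma'=\sqrt2\sigma$.

For each $k<N$, draw $b_k$ from Theorem \ref{simplify}. To ensure
measurability, we first move $a$ by at most $\sigma$ into a fixed countable
dense set. We likewise move each $b_k$ by at most $\sigma$ into a fixed
countable dense subset of $V_{K(b_k)}$. Only countably many instances of the
preceding theorems are then used. Comparing with a nearest point of $V_k$ to
$f$, the triangle inequality gives
\begin{equation}\label{bk}
\E\|b_k-f\|^2\le(1+O(\eps))\|a-f\|^2
+C_\eps\big(\dist^2(f,V_k)+\sigma^2\big).
\end{equation}
By (\ref{mono}), $d_{K(b_k)}\le C_\eps\gamma_k^2$. Thus Theorem \ref{fixed},
applied to $b_k$ and $y''$ at level $\eps\alpha$, has additive term at most
$\sigma'^2(p_k+C_\eps\lambda)$, where $p_k=C_\eps\gamma_k\sqrt\lambda$. We
take the constant large enough that $p_k\ge\sqrt{k+1}$.

Let $\hat k$ minimize $\|y'-b_k\|^2+2\sigma'^2p_k$. Let $\tilde f$ be the
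estimate of Theorem \ref{fixed} for $b_{\hat k}$ and $y''$ at level
$\eps\alpha$. Since $b_{\hat k}$ is independent of $y''$, the estimate
$\tilde f$ is faithful at level $\eps\alpha$, and
\begin{equation}\label{tilde}
\E\|\tilde f-f\|^2\le(2+\eps)\E\|b_{\hat k}-f\|^2
+\sigma'^2\big(\E p_{\hat k}+C_\eps\lambda\big).
\end{equation}

Write $y'=f+\sigma'\xi'$ and $\zeta_i=\langle\xi',b_i-f\rangle/\|b_i-f\|$.
Each $\zeta_i$ is standard normal given the $b_k$, or zero if $b_i=f$. For
any $k$, the definition of $\hat k$ gives
\[
(1-\eps)\|b_{\hat k}-f\|^2+\sigma'^2p_{\hat k}
\le\|b_k-f\|^2+2\sigma'^2p_k-2\sigma'\langle\xi',b_k-f\rangle
+\sigma'^2\big(\zeta_{\hat k}^2/\eps-p_{\hat k}\big).
\]
The inner product has mean zero. The last bracket has mean at most
$\sum_i\E(\zeta_i^2/\eps-\sqrt{i+1})_+\le C_\eps$. Take expectations,
multiply by $(2+\eps)/(1-\eps)$, and use (\ref{bk}) and (\ref{tilde}). This
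proves the asserted risk bound for $\tilde f$ with the factor $2+O(\eps)$.

Finally, let $\hat f=a$ with probability $(1-\eps)\alpha$, and
$\hat f=\tilde f$ otherwise. This estimate is faithful at level $\alpha$, and
the factor becomes $2-\alpha+O(\eps)$.
\end{proof}

The final coin toss serves only to reach the exact constant. Without it the
factor is $2+\eps$.

A second sample is not needed. The vectors $y+\sqrt\eps\,\sigma\zeta$ and
$y-\sigma\zeta/\sqrt\eps$ are independent. We may compute the pilot from the
first, which has noise variance $(1+\eps)\sigma^2$, and apply Theorem
\ref{main} to the second. Only $C_\eps$ changes.

For an integer $m\ge1$ and $1<p\le\infty$, let $W_{m,p}(L)$ be the set of
functions in the Sobolev space $W_{m,p}[0,1]$ with $\|f^{(m)}\|_{L_p}\le L$.
The minimax mean square error on this ball has order $N^{-2m/(2m+1)}$.

\begin{cor}\label{adapt}
Fix $\ell$, $\alpha$, $\eps$ and $\sigma$. Uniformly on each ball
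$W_{m,p}(L)$, the additive term of Theorem \ref{main}, divided by $N$, is
\[
O\big((\log N/N)^{4m/(4m+1)}\big)=o\big(N^{-2m/(2m+1)}\big).
\]
There is a randomized estimate based on $y$ alone, faithful at level
$\alpha$, whose mean square error is $O(N^{-2m/(2m+1)})$ uniformly on each of
these balls. It does not depend on $m$, $p$ or $L$.
\end{cor}

\begin{proof}
Divide $[0,1]$ into at most $2J$ pieces, each of length at most $1/J$ and
with $\int|f^{(m)}|\le L/J$. The piecewise Taylor polynomial of degree $m-1$
is uniformly within $LJ^{-m}$ of $f$, and it has $O(J)$ change points. The
normalized additive term is therefore $O(J^{-2m}+\sqrt J\,\log N/N)$. Take
$J$ of order $(N/\log N)^{2/(4m+1)}$.

It remains to exhibit an adaptive pilot. Consider the spaces of piecewise
polynomials of degree less than $m$ on partitions of $[0,1]$ into $J$ dyadic
intervals, for all $m$ and $J$. There are at most $4^J$ such partitions. By
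Birg\'e and Massart \cite[Theorem 2]{BM}, least squares with a suitable
penalty proportional to $\sigma^2mJ$ has risk at most a constant times the
minimum, over these spaces, of the squared distance from $f$ plus
$\sigma^2mJ$. By Birman and Solomjak \cite{BS}, for $mp>1$ every
$f\in W_{m,p}(L)$ is uniformly within $O(LJ^{-m})$ of such a piecewise
polynomial with at most $J$ pieces. Take $J$ of order $N^{1/(2m+1)}$.
\end{proof}

Control of the count, together with accuracy, also determines the locations
for a fixed function.

\begin{cor}\label{loc}
Let $f\in C^\ell[0,1]$, and suppose that $f^{(\ell)}$ changes sign at
$x_1,\ldots,x_K\in(0,1)$ and has no other zeros in $(0,1)$. Fix $\eps$. Let
$\alpha\to0$ with $\log(1/\alpha)=o(N)$, and let $\E\|a-f\|^2=o(N)$. For each
$\delta>0$, with probability tending to one, the estimate of Theorem
\ref{main} has exactly $K$ change points, one within $\delta$ of each $x_i$.
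\end{cor}

\begin{proof}
Theorem \ref{main} gives $\E\|\hat f-f\|^2=o(N)$. Let $\chi\ge0$ be a smooth
bump function supported in an interval where $f^{(\ell)}\ne0$. By summation
by parts, $N^{\ell-1}\sum_z\chi(z/N)(D\hat f)_z$ tends in probability to
$\int\chi f^{(\ell)}$. Using a bump just to each side of each $x_i$, we find
a sign change of $D\hat f$ within $\delta$ of every $x_i$. Fidelity excludes
any others.
\end{proof}

\section{Lower Bounds}\label{LOW}

Both terms of Theorem \ref{main} are needed, even for a nonrandom pilot. The
example is an $\ell$-convex vector with many shallow dents. Part (b) uses the
random sign priors of minimax testing \cite{IS}.

\begin{thm}\label{lower}
Let $0<\alpha<1$, $n\ge1$ and $N\ge n(\ell+1)+2$.
\begin{itemize}
\item[(a)] For each $\eps>0$ there are $c=c(\alpha,\eps)>0$ and
$a\in V_{2n}$ such that every estimate faithful at level $\alpha$ has, for
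some $f\in V_{2n}$,
\[
\E_f\|\hat f-f\|^2\ge(2-\alpha-\eps)\|a-f\|^2+c\,\sigma^2n .
\]
\item[(b)] If $n\ge8\log(4/(1-\alpha))$, there is an $a\in V_{2n}$ such that
every estimate faithful at level $\alpha$ has, at $f=a$,
\[
\E_a\|\hat f-a\|^2\ge(1-\alpha)^2\sigma^2\sqrt n/12 .
\]
If $\alpha\le1/16$ and $n\ge8\log(1/\alpha)$, the same holds with right side
$\sigma^2\sqrt{n\log(1/\alpha)}/12$.
\end{itemize}
\end{thm}

\begin{proof}
Let $z_i=2+(i-1)(\ell+1)$ for $1\le i\le n$. Let $e_i$ be the unit vector for
which $\langle e_i,g\rangle$ is a positive multiple of $(Dg)_{z_i}$. The $e_i$
have disjoint supports. Fix $\delta>0$. Since $D$ is onto, we can choose $a$
with $\langle e_i,a\rangle=-\delta$ for all $i$, and with the other entries
of $Da$ so large that they stay positive on the ball
$\|g-a\|^2\le n\delta^2$. On this ball,
$K(g)=2\#\{i:\langle e_i,g\rangle<0\}$. Hence, for all $g\in\RR^N$ and
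$0\le r\le n$,
\begin{equation}\label{dent}
K(g)\le2(n-r)\quad\text{implies}\quad\|g-a\|^2\ge r\delta^2 .
\end{equation}
For $0<q\le1/2$, let $f=a+\sum\vartheta_ie_i$, where the $\vartheta_i$ are
independent and equal $\delta$ with probability $q$ and $-q\delta/(1-q)$
otherwise. Then $f$ has mean $a$ and lies in the ball. Moreover
$K(f)=2(n-r)$, where $r$ is binomial with parameters $n$ and $q$.

(a) Expectations now include the prior. Put
$v=\E\|a-f\|^2=nq\delta^2/(1-q)$. Fidelity and (\ref{dent}) give
\[
\E\|\hat f-a\|^2\ge(1-\alpha)nq\delta^2=(1-\alpha)(1-q)v .
\]
Let $\bar f$ be the posterior mean, and write $\E\|\bar f-a\|^2=t^2v$. By
independence of the coordinates, $t$ depends only on $q$ and $\delta/\sigma$.
By dominated convergence, $t\to0$ as $\delta/\sigma\to0$. Now
\[
\E\|\hat f-f\|^2=\E\|\hat f-\bar f\|^2+\E\|\bar f-f\|^2
\ge\Big[\big(\sqrt{(1-\alpha)(1-q)}-t\big)_+^2+1-t^2\Big]v .
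\]
For small $q$, and then small $\delta/\sigma$, the bracket is at least
$2-\alpha-\eps/2$. Some $f$ in the support of the prior therefore satisfies
the claim, with $c\,\sigma^2n=\eps v/2$.

(b) Take $q=1/2$ and $\delta=\sigma(x/n)^{1/4}$. Let $\bar\Prob$ be the
marginal law under the prior, and let $\mathcal A=\{K(\hat f)>3n/2\}$.
Fidelity and Hoeffding's inequality give
\[
\bar\Prob(\mathcal A)\le\alpha+\Prob(r<n/4)\le\alpha+e^{-n/8}.
\]
Put $u=\delta/\sigma$. Since $\log\cosh t\ge t^2/2-t^4/12$, the Kullback
divergence satisfies
\[
{\rm KL}(\Prob_a,\bar\Prob)=n\big(u^2/2-\E\log\cosh(u\xi_1)\big)
\le nu^4/4=x/4 .
\]
By (\ref{dent}), the risk at $a$ is at least
$(1-\Prob_a(\mathcal A))\,\sigma^2\sqrt{nx}/4$.

For the first claim take $x=(1-\alpha)^2$. Pinsker's inequality gives
\[
1-\Prob_a(\mathcal A)\ge1-\alpha-e^{-n/8}-\sqrt{x/8}\ge(1-\alpha)/3 .
\]
For the second take $x=\log(1/\alpha)\ge4\log2$, so that
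$\bar\Prob(\mathcal A)\le2\alpha$. The divergence is at least
$\Prob_a(\mathcal A)\log(1/\bar\Prob(\mathcal A))-\log2$. Hence
$\Prob_a(\mathcal A)\le(x/4+\log2)/(x-\log2)\le2/3$.
\end{proof}

With $N=n(\ell+1)+2$, the additive term of Theorem \ref{main} is
$O(\sigma^2\sqrt n)$ on $V_{2n}$. Part (a) thus rules out every factor below
$2-\alpha$, and would do so for any additive term of order $o(\sigma^2n)$.

\section{Discussion}

In equally spaced Gaussian regression, a finite sample guarantee on the
number of change points can be added to any independent pilot. The worst case
cost is the factor $2-\alpha$, together with a term which is negligible on
Sobolev balls. Neither the number of change points nor the smoothness needs
to be known. The logarithm in the rates of multiscale estimates is therefore
not forced by control of the count under squared error loss. Those methods do
give more in another respect, since they certify individual features. For
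locations we have only the asymptotic statement of Corollary \ref{loc}.

Several questions remain. The upper and lower bounds on the additive term
differ by the factor $\log(eN/(k+1))$ in Theorem \ref{main}, and by its square
root in Theorem \ref{fixed}. We treat one order $\ell$ at a time and assume
that $\sigma$ is known. The constant $2-\alpha$ is optimal over all pilots
and functions, and a particular smoothness class may allow a smaller one.
Finally, our constants grow quickly as $\eps\to0$, and the distributions of
Section \ref{DUAL} come from a compactness argument. We do not know whether
the same factor can be attained in polynomial time.

\end{document}
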